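# THE EXACT COMPLEXITY OF LARGE GAUSSIAN SYSTEMS OF EQUATIONS AND THE OPTIMALITY OF SUCCESSIVE RELAXATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The complexity of solving $N$ random polynomial equations $x=\Phi(x)$ is determined, with its leading constant, as $N\to\infty$ at fixed accuracy. The map $\Phi$ is drawn from a rotation invariant Gaussian family of fixed degree which satisfies a scalar condition of Kantorovich type. An algorithm may evaluate arbitrary linear functionals of $\Phi$, chosen adaptively, at equal cost.

A relaxation which changes one unknown at a time has the least limiting error for every number of evaluations proportional to $N$. For independent equations it is Gauss–Seidel iteration. For symmetric linear equations it is successive overrelaxation with Young's parameter. At high accuracy the best methods which evaluate whole vectors lose an explicit factor between one and two.

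## 1. INTRODUCTION

Traub and Woźniakowski [77] charge the same price for each scalar datum in $F(x),F'(x),\dots$. Under this "equal cost assumption", and provided $F$ is not too cheap, they prove that Newton iteration is optimal among one-point iterations in several variables. Such an iteration must buy whole derivatives at a single point. Behind their theorem lies a larger question. If the data may be chosen freely, how many are needed to solve $F(x)=0$, and which algorithm needs the fewest?

We answer this for large random systems $F(x)=x-\Phi(x)$. The law of the Gaussian map $\Phi$ is given by a polynomial $\xi$ and a symmetry parameter $\tau\in[0,1]$. The equations are independent for $\tau=0$ and $F$ is a gradient for $\tau=1$. Under the scalar condition (2.4), which defines two numbers $t^*$ and $\omega$, the zero $\alpha$ of least norm satisfies $\|\alpha\|^2\to t^*$. Let

$$q(s)=\omega^2\int_{\max(0,s-1)}^s\xi(q(u))\,du .$$

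We prove that for each fixed $s$, as $N\to\infty$, *the least squared error obtainable from $sN$ adaptively chosen linear functionals is $t^*-q(s)$*. The lower bound covers all deterministic and randomized algorithms, with no limit on memory or computation. A single relaxation iteration attains it for all $s$. The dimension tends to infinity before the error tends to zero, whereas Traub and Woźniakowski fix the dimension.

For linear equations, optimality with matrix-vector information is studied by Traub and Woźniakowski [84], Nemirovsky [92], and Dereziński, Epperly and Meyer [26]. Exact optimality on the average among first-order methods is established by Pedregosa and Scieur [20] for quadratic problems and by Celentano, Montanari and Wu [20] for statistical estimation. Benning and Döring [26] find the limiting behavior of gradient span methods on Gaussian functions. In all this work the unit of information is a vector. Montanari and Subag [23, 26] find the best residual which Lipschitz algorithms can reach for Gaussian equations on a sphere; their lower bound does not count evaluations. Kacham and Woodruff [23] admit general linear functionals and bound the number of rounds needed for matrix recovery. We know of no earlier determination of the leading constant for large systems under general adaptive linear information, even for linear equations.

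The problem and the iteration are defined in Section 2. Existence of the solution is proved in Section 3 and the error of the iteration is computed in Section 4. Section 5 contains the lower bound, which is the main step, and Section 6 the optimality theorems. Linear equations are treated as a special problem in Section 7.

## 2. GAUSSIAN SYSTEMS AND THE RELAXATION ITERATION

Let $\xi(t)=\sum_{d=0}^Dc_dt^d$ be a nonconstant polynomial with $c_d\ge0$ and $c_0>0$, and let $0\le\tau\le1$. Let $U_d,V_d$ be tensors of order $d+1$ on $\mathbb R^N$ with independent $\mathcal N(0,1/N)$ entries. We solve $F(x)=x-\Phi(x)=0$, where

$$\Phi(x)=\sum_{d=0}^D\sqrt{c_d}\left[\sqrt{1-\tau}\;U_d(x^{\otimes d})+\sqrt{\frac{\tau}{d+1}}\;\nabla_x\langle V_d,x^{\otimes(d+1)}\rangle\right].\tag{2.1}$$

Collect all the entries in a vector $w$ of a Euclidean space $E$ and write $\Phi(x)=\Phi_w(x)=\Psi(x)w$. The linear maps $\Psi(x):E\to\mathbb R^N$ satisfy

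$$\Psi(x)\Psi(y)^T=\xi(\langle x,y\rangle)I+\tau\,\xi'(\langle x,y\rangle)\,yx^T .\tag{2.2}$$

This is $N$ times the covariance of $\Phi$, so the law of $\Phi$ is invariant under orthogonal changes of coordinates. Fields with such covariances are studied by Fyodorov [16].

Where $4\tau\xi'(t)<1$ define

$$g(t)=\frac{2}{1+\sqrt{1-4\tau\xi'(t)}},\qquad\Theta(t)=g(t)^2\xi(t).\tag{2.3}$$

Then $g=1+\tau\xi'g^2$, and $g$ and $\Theta$ have nonnegative Taylor coefficients. *We assume throughout that there is a $t^*>0$ such that*

$$4\tau\xi'(t^*)<1,\qquad\Theta(t^*)=t^*,\qquad\Theta'(t^*)<1.\tag{2.4}$$

For instance, if $\tau=0$ and $\xi(t)=c_0+c_2t^2$, this reads $4c_0c_2<1$. Put

$$\omega=g(t^*),\qquad\kappa=\omega^2\xi'(t^*).$$

Then $0<\kappa\le\Theta'(t^*)<1$ and $\omega=1+\tau\kappa$. Hence $(1+\tau)\sqrt{\xi'(t^*)}=(1+\tau)\sqrt\kappa/(1+\tau\kappa)<1$. Also $t\le\Theta(t)$ and $1\le g(t)<2$ on $[0,t^*]$. We may therefore fix $R_1>R>\sqrt{t^*}$ so that

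$$(1+\tau)^2\xi'(t)<1,\quad\Theta'(t)<1,\quad t(g(t)-1)^2<\Theta(t)\qquad\text{for }0\le t\le R_1^2.\tag{2.5}$$

Let $B=\{x:\|x\|\le R\}$.

Let $q$ be the continuous solution of

$$q(s)=\omega^2\int_{(s-1)_+}^s\xi(q(u))\,du,\qquad s\ge0.\tag{2.6}$$

Since $q'(s)=\omega^2[\xi(q(s))-\xi(q(s-1))1_{s>1}]$, there is no first point at which $q'$ ceases to be positive. By (2.6) there is no first point at which $q=t^*$. Thus $q$ increases strictly. Its limit is $t^*$, the only fixed point of $\omega^2\xi$ in $[0,t^*]$. Set

$$\beta(s)=\tau\omega^2\int_{(s-1)_+}^s\xi'(q(u))\,du .$$

**Definition 2.1**

The *relaxation iteration* starts from $x_0=0$. At step $m$ it changes only the component with index $i=i(m)\equiv m\pmod N$, by

$$(x_m)_i=\omega\,\Phi_i(x_{m-1})-\beta(m/N)\,(x_{m-1})_i .\tag{2.7}$$ ■

Each step uses one scalar datum, $F_i(x_{m-1})$. For $\tau=0$ we have $\omega=1$ and $\beta=0$. This is Gauss–Seidel iteration for $x=\Phi(x)$, and it requires no knowledge of $\xi$. In general $0\le\beta(s)\le\omega-1$ and $\beta(s)\to\omega-1$, so (2.7) approaches overrelaxation with parameter $\omega$.

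Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\dots$ denote singular values. Limits of random variables are in probability as $N\to\infty$, and $o_P(1)$ denotes a variable with limit zero. An event holds *with high probability* if its probability tends to one. Positive constants $c,C$ may depend on $\xi,\tau,R,R_1$ and the number $s$ under discussion.

We need two elementary bounds. For $a\in E$, the coefficient tensors of $\Phi_a$ have Frobenius norm at most $C\|a\|$. The Cauchy–Schwarz inequality, applied to each component, gives

$$\sum_{i=1}^N\ \sup_{\|x\|\le R_1}\left(|\Phi_{a,i}(x)|^2+\|\nabla\Phi_{a,i}(x)\|^2\right)\le C\|a\|^2.\tag{2.8}$$

A union bound over nets of the unit sphere shows that with high probability $U_d$ and $V_d$ have norm at most $C$ as multilinear forms. In that case

$$\|\Phi(x)\|+\|\Phi'(x)\|+\|\Phi''(x)\|\le C\qquad\text{for }\|x\|\le R_1.\tag{2.9}$$

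**Definition 2.2**

An *algorithm with $M$ evaluations* computes $L_1(F),\dots,L_M(F)$ and returns a vector $\hat x$. The $L_m$ are arbitrary real linear functionals. Each $L_m$, and also $\hat x$, may depend measurably on the preceding values and on an independent random seed. The algorithm may depend on $N,\xi,\tau$. ■

To know $L_m(F)$ is to know $\zeta_m=\langle a_m,w\rangle$ for some $a_m\in E$. In lower bounds we allow every $a_m\in E$. By Gram–Schmidt orthogonalization, and by replacing redundant evaluations with new ones, we take $a_1,\dots,a_M$ orthonormal. Let $P_m$ be the projection on the span of $a_1,\dots,a_m$. Let $\mathcal F_m$ be generated by the seed and $\zeta_1,\dots,\zeta_m$.

**Lemma 2.1**

(i) The $\zeta_m$ are independent $\mathcal N(0,1/N)$ variables. Given $\mathcal F_m$, the vector $w$ is Gaussian with mean $P_mw$ and covariance $(I-P_m)/N$.

(ii) We can write $w=\tilde w+\Delta$, where $\tilde w$ has the law of $w$ and is independent of $\mathcal F_M$, and $\mathbb E\|\Delta\|^2=2M/N$.

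(iii) Let $f:E\to B$ have Lipschitz constant $L$. Let $h$ be a smooth map on $B$, determined by $\mathcal F_m$, with $\|h'\|_F\le A$. Given $\mathcal F_m$, the variances of the components of $h(f(w))$ have sum at most $A^2L^2/N$.

*Proof*

Part (i) follows by induction, since $a_m$ is determined by $\mathcal F_{m-1}$ and $P_{m-1}a_m=0$. For (ii) take an independent copy $w'$ of $w$ and put $\Delta=P_M(w-w')$. Part (iii) is the Gaussian Poincaré inequality on the affine subspace which carries the conditional law. ■

We also use a known result on random matrices.

**Theorem 2.1**

Let $X$ be a centered Gaussian matrix of order $N-1$ with $N\,\mathbb EX_{ij}X_{kl}=\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk}$. Let $\rho_1<1/(1+\tau)$. Uniformly for $0\le\rho\le\rho_1$, the norm of $(I-\rho X)^{-1}$ is bounded by a constant with high probability, and

$$\frac1N\operatorname{tr}(I-\rho X)^{-1}\to g,\qquad\frac1N\ln|\det(I-\rho X)|\to\frac{g-1}2-\ln g,$$

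where $g=2/(1+\sqrt{1-4\tau\rho^2})$. ■

For $\tau<1$ the bound is the least singular value estimate of O'Rourke and Renfrew [14], and the first limit then follows from the elliptic law (Nguyen and O'Rourke [15]). For $\tau=1$ both follow from the semicircle law and $\|X\|\to2$. The second limit is obtained by integrating its derivative $-(g-1)/\rho$.

## 3. EXISTENCE OF THE SOLUTION

**Theorem 3.1**

With high probability $F$ has exactly one zero $\alpha$ in $B$, this zero is interior, and

$$\|x-\alpha\|\le C\|F(x)\|\qquad\text{for all }x\in B.\tag{3.1}$$ ■

We put $\alpha=0$ when there is no unique zero in $B$. The proof uses a Kac–Rice estimate for approximate zeros. Results of this kind for spin glasses are due to Huang and Sellke [23].

We first record the law of $\Phi$ and $\Phi'$ at $x=\sqrt t\,e_1$. Put $\nu(t)=\xi(t)+\tau t\xi'(t)$. Differentiating (2.2) shows that the following are mutually independent:

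- the block $(\partial_j\Phi_i)_{i,j\ge2}$, which has the law of $\sqrt{\xi'(t)}\,X$;
- the pair $(\Phi_1,\partial_1\Phi_1)$;
- the triples $(\Phi_i,\partial_1\Phi_i,\partial_i\Phi_1)$ for $i\ge2$.

With all functions evaluated at $t$, and $i\ge2$,

$$\begin{gathered}N\mathbb E\,\Phi_1^2=\nu,\qquad N\mathbb E\,\Phi_1\partial_1\Phi_1=\sqrt t\,\nu',\qquad N\mathbb E\,\Phi_i^2=\xi,\\ N\mathbb E\,\Phi_i\partial_1\Phi_i=\sqrt t\,\xi',\quad N\mathbb E\,\Phi_i\partial_i\Phi_1=\tau\sqrt t\,\xi',\quad N\mathbb E\,\partial_1\Phi_i\,\partial_i\Phi_1=\tau(\xi'+t\xi'').\end{gathered}\tag{3.2}$$

Call $x\in B$ *$\delta$-bad* if $\|F(x)\|\le\delta$ and either $\|x\|\ge R-\delta$ or $\sigma_N(F'(x))\le\delta$.

**Lemma 3.1**

For some $\delta>0$, with high probability there is no $\delta$-bad point.

*Proof*

Let $x=\sqrt t\,e_1$ and $J=F'(x)$. Condition first on $F(x)=0$. By (3.2), $J_{11}\to1-t\nu'/\nu$. The pairs $(J_{1i},J_{i1})$ are independent and centered, with $N\mathbb EJ_{1i}J_{i1}=\tau(\xi'+t\xi''-t\xi'^2/\xi)$, and they are independent of the lower block. By Theorem 2.1 and Chebyshev's inequality, the Schur complement of that block tends, uniformly in $t$, to

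$$S(t)=1-t\nu'/\nu-\tau g\,(\xi'+t\xi''-t\xi'^2/\xi).$$

At $t^*$ we have $t=\omega^2\xi$, $\nu=\omega\xi$ and $g'=\tau\omega^3\xi''/(1-\tau\kappa)$. Therefore

$$S(t^*)=\frac{(1-\kappa)(1-\tau\kappa)}\omega-2\tau\omega t^*\xi''=\frac{(1-\tau\kappa)(1-\Theta'(t^*))}{\omega}>0 .$$

So for a small constant $\gamma\in(0,(R^2-t^*)/2)$ we have $\sigma_N(J)\ge3\gamma$ with high conditional probability whenever $|t-t^*|\le\gamma$. Conditioning on $F(x)=y$ instead shifts $J$ by a matrix of norm at most $C\|y\|$. By (2.8), $\sigma_N(J)$ is a Lipschitz function of $w$. Gaussian concentration gives, for all small $\|y\|$ and large $N$,

$$\mathbb P\big(\sigma_N(J)\le\gamma\mid F(x)=y\big)\le e^{-cN}\qquad\text{if }|t-t^*|\le\gamma.\tag{3.3}$$

Let $\mathcal B(x)$ be the event that $|\|x\|^2-t^*|>\gamma$ or $\sigma_N(F'(x))\le\gamma$. For small $\eta>0$ put $\delta=\eta^4$ and $D_\eta(J)=\det(J^TJ+\eta^2I)^{1/2}$. The constants below do not depend on $\eta$.

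Suppose that (2.9) holds and $x^0$ is $\delta$-bad, and let $J_0=F'(x^0)$. The ellipsoid

$$\{x^0+h:\ \|J_0h\|^2+\eta^2\|h\|^2\le\eta^6\}$$

has volume $v_N\eta^{3N}/D_\eta(J_0)$, where $v_N$ is the volume of the unit ball. At its points $\|h\|\le\eta^2$, $\|F\|\le r:=\eta^3(1+C\eta)$ and $\|F'-J_0\|\le C\eta^2$, and $\mathcal B$ holds. The function $\frac12\ln(\sigma^2+\eta^2)$ has Lipschitz constant $1/(2\eta)$, so $D_\eta(F')\ge e^{-C\eta N}D_\eta(J_0)$ there. Consequently

$$Z:=\frac1{v_Nr^N}\int_{\|x\|\le R_1}D_\eta(F'(x))\,1_{\|F(x)\|\le r}\,1_{\mathcal B(x)}\,dx\ \ge\ e^{-C\eta N}.\tag{3.4}$$

We now bound $\mathbb EZ$. For $\|y\|\le r$ the density of $F(x)$ at $y$ is at most

$$(N/2\pi\xi)^{N/2}\exp(-Nt/2\nu+C\eta N).$$

The function $\ln D_\eta$ has Lipschitz constant $\sqrt N/(2\eta)$ in the Frobenius norm. Thus the first row and column of $J$ affect its conditional mean by $O(\sqrt N/\eta)$. By Theorem 2.1 this mean is at most $N(\frac{g-1}2-\ln g+C\eta+o(1))$, uniformly in $t$ and $y$. Gaussian concentration gives $\mathbb ED_\eta^2\le\exp(2\,\mathbb E\ln D_\eta+C/\eta^2)$ under the same conditioning. The Cauchy–Schwarz inequality and polar coordinates yield

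$$\mathbb EZ\le e^{C\eta N+o(N)}\int_0^{R_1^2}e^{N\Sigma(t)}\sup_{\|y\|\le r}\mathbb P(\mathcal B(x)\mid F(x)=y)^{1/2}\,\frac{dt}t,$$

where, with $u=t/\Theta(t)$,

$$2\Sigma(t)=\ln\frac t\xi-\frac t\nu+g-2\ln g=\ln u+g-\frac{ug^2}{1+u(g-1)} .$$

For fixed $g$ the last expression vanishes at $u=1$, and its derivative in $u$ has the sign of $(1-u)(1-u(g-1)^2)$. By (2.5), $\Sigma(t)\le0$, with equality only at $t^*$. Also $e^{2\Sigma(t)}/t$ is bounded. Together with (3.3) this gives $\mathbb EZ\le e^{-cN+C\eta N+o(N)}$. For small $\eta$, Markov's inequality shows that the probability of (3.4) tends to zero. ■

*Proof of Theorem 3.1*

Let $F_\theta(x)=x-\theta\Phi(x)$. For $0<\theta\le1$ this is our model with $\theta^2\xi$ in place of $\xi$. The quantities $\xi'$, $\Theta$, $\Theta'$ and $t(g-1)^2/\Theta=\tau^2tg^2\xi'^2/\xi$ are nondecreasing in $\theta$. So (2.5) persists, and (2.4) holds with a root in $(0,t^*]$. Lemma 3.1 therefore applies to each $F_\theta$ with the same ball $B$. It is trivial for $\theta=0$.

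By (2.9), if $F_\theta$ has no $\delta$-bad point, then $F_{\theta'}$ has no $(\delta/2)$-bad point for $|\theta'-\theta|\le c\delta$. By compactness there is one $\delta>0$ such that with high probability no $F_\theta$, $0\le\theta\le1$, has a $\delta$-bad point. All zeros in $B$ are then interior and simple. Their number is locally constant in $\theta$, and it equals one at $\theta=0$.

If $x\in B$ and $\|F(x)\|$ is below a small constant, then $\|x\|<R-\delta$ and $\|F'(x)^{-1}\|\le1/\delta$. Kantorovich's theorem gives a zero in $B$ within $2\|F(x)\|/\delta$ of $x$, and this zero is $\alpha$. For all other $x$, (3.1) follows from $\|x-\alpha\|\le2R$. ■

## 4. CONVERGENCE OF THE RELAXATION ITERATION

**Theorem 4.1**

For every fixed $s>0$ the iteration (2.7) satisfies

$$\|x_{\lfloor sN\rfloor}-\alpha\|^2\to t^*-q(s).$$ ■

We compare (2.7) with an iteration which updates the unknowns in $b$ blocks. Let $m_j=\lfloor jN/b\rfloor$. Let $\Pi_j$ be the projection on the coordinates $i(m)$ with $m_j<m\le m_{j+1}$, so that $\Pi_{j+b}=\Pi_j$. With $W_j=\{l:(j-b)_+\le l<j\}$ define, for $j\ge0$,

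$$r_j=\frac{\omega^2}b\sum_{l\in W_j}\xi(r_l),\qquad y_j=\omega\sum_{l\in W_j}\Pi_lu_l,\qquad u_j=\Phi(y_j)-\frac{\tau\omega}b\sum_{l\in W_j}\xi'(r_l)\,y_l .\tag{4.1}$$

Thus $r_0=0$ and $y_0=0$. Only the vectors $\Pi_l\Phi(y_l)$, $l<j$, are needed to find $y_j$, so $y_j$ costs $m_j$ evaluations. As for $q$, the $r_j$ increase strictly to $t^*$. The discrete Gronwall inequality gives

$$|r_j-q(j/b)|\le C/b\qquad\text{for }j\le(s+2)b.\tag{4.2}$$

The next lemma is a form of state evolution. Its proof uses the conditioning method of Bolthausen [14] and Bayati and Montanari [11], which was extended to tensors by El Alaoui, Montanari and Sellke [21]. Sequential schedules for message passing are analyzed by Çakmak and Opper [22].

**Lemma 4.1**

Fix $b$. For all $k,l$ and every block projection $\Pi$,

$$\langle\Pi u_k,u_l\rangle\to\xi(r_{\min(k,l)})/b,\qquad\langle y_k,y_l\rangle\to r_{\min(k,l)},\tag{4.3}$$

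$$\|y_k-\alpha\|^2\to t^*-r_k .\tag{4.4}$$

In particular $\|\alpha\|^2\to t^*$.

*Proof*

The first limit in (4.3) for $k,l<j$ implies the second for $k,l\le j$, by (4.1). The first holds for $k=l=0$, since $u_0=\Phi(0)$. Assume it for $k,l<j$, and let $\tau<1$.

The matrix $\Xi=(\xi(r_{\min(k,l)}))_{k,l<j}$ is positive definite. Put

$$p_l=\sum_{k<j}(\Xi^{-1})_{lk}u_k,\qquad w^\circ=\sum_{l<j}\Psi(y_l)^Tp_l .$$

Then $\langle\Pi u_k,p_l\rangle\to\delta_{kl}/b$ for $k<j$. Hence $\langle y_k,p_l\rangle\to(\omega/b)1_{l\in W_k}$ for $k\le j$. By (2.2),

$$\Psi(y_k)w^\circ=u_{\min(k,j-1)}+\frac{\tau\omega}b\sum_{l\in W_k}\xi'(r_l)y_l+o_P(1),\qquad k\le j.\tag{4.5}$$

For $k<j$ the right side is $\Phi(y_k)+o_P(1)$.

Condition on $\Phi(y_0),\dots,\Phi(y_{j-1})$, and let $T$ be the map obtained by stacking $\Psi(y_0),\dots,\Psi(y_{j-1})$. By Lemma 2.1 the conditional mean $\hat w$ lies in the range of $T^T$ and satisfies $T\hat w=Tw$. The vector $w^\circ$ lies in the same range, and $T(\hat w-w^\circ)=o_P(1)$. The tensors $U_d$ alone show that with high probability

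$$TT^T\ge(1-\tau)\big(\xi(\langle y_k,y_l\rangle)\big)_{k,l<j}\otimes I\ge\tfrac12(1-\tau)\,\Xi\otimes I.$$

Hence $\hat w-w^\circ=o_P(1)$. Now (4.5) with $k=j$ gives $u_j=u_{j-1}+v+o_P(1)$, where $v=\Psi(y_j)(w-\hat w)$ is conditionally a centered Gaussian vector.

The covariance of $v$ has norm at most $C/N$ with high probability. On the orthogonal complement of $y_0,\dots,y_j$ all the matrices (2.2) act as scalars. So on that subspace $N$ times the covariance is a scalar Schur complement, whose limit is $\xi(r_j)-\xi(r_{j-1})$. Thus $\langle\Pi v,u_l\rangle\to0$ for $l<j$, and $\|\Pi v\|^2\to(\xi(r_j)-\xi(r_{j-1}))/b$. This completes the induction.

No relation between $\omega$ and $\tau$ was used. If $\tau=1$, replace $\tau$ by $\tau'<1$ in (2.1) and (4.1), keeping $\omega$ and the $r_l$. By the bound on the norms of the tensors, with high probability $u_j$ and $y_j$ change by at most $C_j\sqrt{1-\tau'}$. Letting $\tau'\to1$ proves (4.3).

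For $j\ge b$ put $\epsilon_j=\sqrt{t^*-r_{j-b}}$. By (4.3), up to errors of norm $C\epsilon_j+o_P(1)$, we have $y_j=\omega u_j$ and $y_l=y_j$ for $l\in W_j$. To the same accuracy

$$\Phi(y_j)=\left(1/\omega+\tau\omega\xi'(t^*)\right)y_j=y_j .$$

By (3.1), $\|y_j-\alpha\|\le C\epsilon_j+o_P(1)$. Since $\|y_k-y_j\|^2\to r_j-r_k$ for $j\ge k$, we obtain (4.4) by letting $j\to\infty$. ■

*Proof of Theorem 4.1*

Let $M=\lfloor sN\rfloor$. The constants in this proof do not depend on $b$. For $m\le M$ write $i=i(m)$ and define $j$ by $m_j<m\le m_{j+1}$.

Let $\bar x_0=0$. Let $\bar x_m$ agree with $y_{j+1}$ in the coordinates $i(m_j+1),\dots,i(m)$ and with $y_j$ elsewhere. By (4.2) and (4.3), with high probability $\bar x_{m-1}$ and $\bar x_m$ are within $C/\sqrt b$ of $y_j$ for all $m$. If $l\in W_j$ and $l>j-b$, then $(y_l)_i=(\bar x_{m-1})_i$. So (4.1) and (4.2) give

$$(\bar x_m)_i=\omega\Phi_i(y_j)-\beta(m/N)(\bar x_{m-1})_i+\delta_m,\qquad|\delta_m|\le\frac Cb\big(|(y_j)_i|+|(y_{j-b})_i|\big),$$

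where $y_l=0$ for $l<0$. In particular $\sum_m\delta_m^2\le C/b$ with high probability.

Define

$$h_m=\frac{|\Phi_i(x_{m-1})-\Phi_i(y_j)|^2}{\|x_{m-1}-y_j\|^2}$$

if the two points are distinct and lie in $B$, and $h_m=0$ otherwise. All these points are determined by $2M$ evaluations. Apply Lemma 2.1(ii) to these evaluations. Since $\tilde w$ is independent of the points, (2.8) shows that $\Phi_{\tilde w}$ contributes at most $C/N$ to $\mathbb Eh_m$. By (2.8) again, $\Phi_\Delta$ contributes at most $C\|\Delta\|^2$ to any sum of $N$ consecutive $h_m$. Therefore

$$\mathbb E\sum_{m\le M}h_m\le C.\tag{4.6}$$

Put $d_m=(x_m-\bar x_m)_i$, with $d_m=0$ for $m\le0$, and $H_m=\sum_{l\le m}d_l^2$. Then $\|x_m-\bar x_m\|^2\le H_m$ and

$$d_m=\omega\big(\Phi_i(x_{m-1})-\Phi_i(y_j)\big)-\delta_m-\beta(m/N)\,d_{m-N}.$$

Eliminate the last term by substituting this formula into itself at most $s+1$ times. As long as $x_0,\dots,x_{m-1}\in B$ we get

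$$H_m\le\frac Cb+C\sum_{l\le m}h_l\Big(H_{l-1}+\frac1b\Big),\qquad\text{and hence}\qquad H_m\le\frac Cb\exp\Big(C\sum_{l\le M}h_l\Big).$$

Fix $p>0$. By (4.6) the sum in the exponent is at most $C/p$, except with probability $p$. For large $b$ the bound on $H_m$ keeps the $x_m$ in $B$, by induction. Thus, for the last block index $j$, we have $\|x_M-y_j\|\le C_p/\sqrt b$ with probability at least $1-p-o(1)$. Apply (4.4) and (4.2), let $b\to\infty$, and then let $p\to0$. ■

## 5. COMPLEXITY OF ALGORITHMS USING LINEAR INFORMATION

**Theorem 5.1**

Fix $s>0$ and $\delta>0$. For every sequence of algorithms with at most $sN$ evaluations,

$$\mathbb P\big(\|\hat x-\alpha\|^2\le t^*-q(s)-\delta\big)\to0 .$$ ■

We first replace $\alpha$ by a Lipschitz function of $w$. Let $\mathcal G\subset E$ be the set on which (2.9) and the conclusions of Theorem 3.1 hold. For $w,w'\in\mathcal G$, (3.1) and (2.8) give

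$$\|\alpha(w')-\alpha(w)\|\le C\|\Phi_{w'-w}(\alpha(w'))\|\le L\|w'-w\|,$$

with $L$ independent of $N$. By Kirszbraun's theorem and projection on $B$, there is a map $f:E\to B$ with Lipschitz constant $L$ which equals $\alpha$ on $\mathcal G$.

Lipschitz maps which agree on a set have equal derivatives almost everywhere on it. So the implicit function theorem and (3.1) give

$$f'(w)=F'(\alpha)^{-1}\Psi(\alpha),\qquad\|F'(\alpha)^{-1}\|\le C\qquad\text{for almost all }w\in\mathcal G.\tag{5.1}$$

Orthogonal invariance gives $\mathbb E\alpha=0$, so $\mathbb Ef\to0$.

For a given algorithm put $\hat f_m=\mathbb E(f\mid\mathcal F_m)$. Let $V_N(M)$ be the supremum of $\mathbb E\|\hat f_M\|^2$ over all algorithms with $M$ evaluations, and let

$$\bar q(s)=\limsup_{N\to\infty}V_N(\lfloor sN\rfloor).$$

This function is nondecreasing and at most $R^2$. We shall prove $\bar q\le q$. The first lemma says that an algorithm can rarely exceed the best expected progress.

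**Lemma 5.1**

For every algorithm and every $\epsilon>0$,

$$\mathbb P\big(\|\hat f_M\|^2\ge V_N(M)+\epsilon\big)\le\exp\big(-N\epsilon^2/(8R^2L^2)\big).$$

*Proof*

Fix the seed. The $a_m$, $P_M$ and $\hat f_M$ are now functions of $\zeta=(\zeta_1,\dots,\zeta_M)$, and

$$\hat f_M(\zeta)=\mathbb E_{w'}f\Big(\sum_m\zeta_ma_m(\zeta)+(I-P_M(\zeta))w'\Big).$$

Let the event in question have probability $p>0$. Let $T$ be the increasing triangular map which carries the law of $\zeta$ to its conditional law on this event. Thus $(T\zeta)_m$ depends only on $\zeta_1,\dots,\zeta_m$.

The inequality of Talagrand [96] says that the increasing map from $\mathcal N(0,1/N)$ to another law has mean square displacement at most $2/N$ times the relative entropy. Applying it to each coordinate, and using the chain rule for entropy, gives

$$\mathbb E\|T\zeta-\zeta\|^2\le(2/N)\ln(1/p).$$

Consider a new algorithm which, having received $\zeta_1,\dots,\zeta_{m-1}$, evaluates the functional $a_m(T\zeta)$. This is admissible because $T$ is triangular. Its functionals are orthonormal, so its answers $\zeta$ again have the Gaussian law. Its conditional mean of $f$ is

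$$\mathbb E_{w'}f\Big(\sum_m\zeta_ma_m(T\zeta)+(I-P_M(T\zeta))w'\Big),$$

which is within $L\|T\zeta-\zeta\|$ of $\hat f_M(T\zeta)$. Almost surely $\|\hat f_M(T\zeta)\|^2\ge V_N(M)+\epsilon$. The definition of $V_N(M)$ therefore forces $\epsilon\le2RL\sqrt{(2/N)\ln(1/p)}$. ■

From now on $M=\lfloor sN\rfloor$. Let $Y_m$ be the $N\times m$ matrix with columns $\Psi(f)a_1,\dots,\Psi(f)a_m$. The next lemma rests on the fact that $O(N)$ evaluations reveal almost nothing about the matrix $F'(\alpha)^{-1}$, so that it may be replaced by $\omega I$.

**Lemma 5.2**

For every sequence of algorithms,

$$\mathbb E\|\hat f_M\|^2\le\frac{\omega^2}N\,\mathbb E\|Y_M\|_F^2+o(1).$$

*Proof*

For a random linear map $A:E\to\mathbb R^N$ define a seminorm by $[A]^2=N^{-1}\sum_{m\le M}\mathbb E\|Aa_m\|^2$. Since the $a_m$ are orthonormal,

$$[A]^2\le s\,\mathbb E\|A\|^2\qquad\text{and}\qquad[A]^2\le N^{-1}\mathbb E\|A\|_F^2 .\tag{5.2}$$

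Given $\mathcal F_{m-1}$, the vector $\hat f_m$ is a Lipschitz function of $\zeta_m$ with derivative $\mathbb E(f'\mid\mathcal F_m)a_m$. The one-dimensional Poincaré inequality gives

$$\mathbb E\|\hat f_m-\hat f_{m-1}\|^2\le N^{-1}\mathbb E\|\mathbb E(f'\mid\mathcal F_m)a_m\|^2.$$

These increments are orthogonal and $\hat f_0\to0$. By Jensen's inequality, for any $\mathcal F^+\supset\mathcal F_M$,

$$\mathbb E\|\hat f_M\|^2\le[\mathbb E(f'\mid\mathcal F^+)]^2+o(1).\tag{5.3}$$

Fix a small $\epsilon>0$. By (4.4) with $b=1$, a further $k(\epsilon)N$ evaluations determine a point $z\in B$ such that $\|z-\alpha\|\le\epsilon$ with high probability. Let $\mathcal F^+$ be generated by $\mathcal F_M$ and these evaluations.

We truncate matrix inversion. Fix a large constant $C_1$. If $J=U\operatorname{diag}(\sigma_i)V^T$ is a singular value decomposition, put

$$\iota(J)=V\operatorname{diag}\big(\min(C_1^2\sigma_i,1/\sigma_i)\big)U^T .$$

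Then $\|\iota(J)\|\le C_1$, and $\iota(J)=J^{-1}$ if $\|J^{-1}\|\le C_1$. The map $\iota$ has Lipschitz constant $C_1^2$ in the Frobenius norm, because it is obtained by applying an odd scalar function with that constant to $\left(\begin{smallmatrix}0&J\\J^T&0\end{smallmatrix}\right)$. By (5.1), (2.8) and (2.9),

$$\mathbb E\|f'-\iota(F'(z))\Psi(z)\|^2\le C\epsilon^2+o(1).$$

Put $G=\mathbb E(\iota(F'(z))\mid\mathcal F^+)$. The first bound in (5.2) gives

$$[\mathbb E(f'\mid\mathcal F^+)]\le[G\Psi(z)]+C\epsilon+o(1).\tag{5.4}$$

To find $G$, consider first a fixed $x=\sqrt t\,e_1\in B$. By orthogonal invariance $\mathbb E\,\iota(F'(x))=\operatorname{diag}(\mu_1,\mu,\dots,\mu)$, with bounded entries. The matrix $F'(x)$ differs from $\operatorname{diag}(1,I-\sqrt{\xi'(t)}X)$ by a matrix of bounded mean square Frobenius norm. Taking traces and using Theorem 2.1 gives $\mu=g(t)+o(1)$. Thus

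$$\|\mathbb E\,\iota(F'(x))-g(\|x\|^2)I\|_F^2=o(N)\qquad\text{uniformly for }x\in B .$$

Now apply Lemma 2.1(ii) to $\mathcal F^+$. Replacing $w$ by $\tilde w$, with $z$ held fixed, changes $\iota(F'(z))$ by at most $C\|\Delta\|$ in the Frobenius norm. Here $\mathbb E\|\Delta\|^2\le2(s+k(\epsilon))=o(N)$, and $\tilde w$ is independent of $\mathcal F^+$. Since $\|\alpha\|^2\to t^*$, it follows that

$$N^{-1}\mathbb E\|G-\omega I\|_F^2\le C\epsilon^2+o(1).$$

By the second bound in (5.2) we may replace $G$ by $\omega I$ in (5.4). By the first we may then replace $z$ by $f$. Each replacement costs $C\epsilon+o(1)$. Finally $[\Psi(f)]^2=N^{-1}\mathbb E\|Y_M\|_F^2\le C$. Use (5.3) and let $\epsilon\to0$. ■

The last lemma is the source of the delay in (2.6). Evaluations made up to time $m$ can exploit only the part of $\alpha$ known at that time, and the later ones act in at most $M-m$ directions.

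**Lemma 5.3**

For every sequence of algorithms,

$$\limsup_{N\to\infty}\frac1N\mathbb E\|Y_M\|_F^2\le\int_{(s-1)_+}^s\xi(\bar q(u))\,du .$$

*Proof*

Fix $0<u\le s$ and let $m=\lfloor uN\rfloor$ and $j=\lceil\sqrt N\rceil$. Let $\hat Y$ and $\hat\Psi$ be the conditional means of $Y_m$ and $\Psi(f)$ given $\mathcal F_m$. The $l$th column of $Y_m$ is $\Phi_{a_l}(f)$. By (2.8) and Lemma 2.1(iii),

$$\mathbb E\|Y_m-\hat Y\|_F^2\le Cm/N\le C .$$

Hence $\sigma_j(Y_m-\hat Y)\to0$.

Let $f^{(1)},f^{(2)}$ be conditionally independent copies of $f$ given $\mathcal F_m$, and put $t=\langle f^{(1)},f^{(2)}\rangle$. By (2.2),

$$\hat Y\hat Y^T=\hat\Psi P_m\hat\Psi^T\le\hat\Psi\hat\Psi^T=\mathbb E\big(\xi(t)\mid\mathcal F_m\big)I+\tau\,\mathbb E\big(\xi'(t)f^{(2)}f^{(1)T}\mid\mathcal F_m\big).$$

The last matrix has bounded Frobenius norm, so its $j$th singular value tends to zero. Moreover

$$t-\|\hat f_m\|^2=\langle f^{(1)}-\hat f_m,f^{(2)}\rangle+\langle\hat f_m,f^{(2)}-\hat f_m\rangle$$

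has conditional second moment at most $C/N$, by Lemma 2.1(iii). Weyl's inequality and Lemma 5.1 now give

$$\sigma_{2j}(Y_m)^2\le\xi(\|\hat f_m\|^2)+o_P(1)\le\xi(\bar q(u))+o_P(1).\tag{5.5}$$

The matrix $Y_M$ has $M-m$ more columns than $Y_m$, so $\sigma_{M-m+2j}(Y_M)\le\sigma_{2j}(Y_m)$. Also $\|Y_M\|\le\|\Psi(f)\|\le C$. Therefore, if $0<\theta<\min(1,s)$,

$$\limsup_{N\to\infty}\mathbb E\,\sigma_{\lceil\theta N\rceil}(Y_M)^2\le\xi(\bar q(u))\qquad\text{for every }u\in(s-\theta,s].$$

The monotone function $\bar q$ is continuous almost everywhere, so for almost all $\theta$ we may put $u=s-\theta$. Since $Y_M$ has rank at most $\min(N,M)$,

$$\frac1N\|Y_M\|_F^2=\int_0^{\min(1,s)}\sigma_{\lceil\theta N\rceil}(Y_M)^2\,d\theta .$$

The integrand is bounded, and Fatou's lemma completes the proof. ■

*Proof of Theorem 5.1*

Apply Lemmas 5.2 and 5.3 to algorithms which attain $V_N(M)$ within $1/N$. This gives

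$$\bar q(s)\le\omega^2\int_{(s-1)_+}^s\xi(\bar q(u))\,du .$$

Subtracting (2.6) yields $(\bar q-q)_+(s)\le\omega^2\xi'(R^2)\int_0^s(\bar q-q)_+(u)\,du$. By Gronwall's inequality $\bar q\le q$.

Now take any sequence of algorithms. Lemma 5.1 gives $\|\hat f_M\|^2\le q(s)+o_P(1)$. By Lemma 2.1(iii), the component of $f-\hat f_M$ in any $\mathcal F_M$-measurable direction tends to zero. Use the directions of $\hat x-\hat f_M$ and of $\hat f_M$ in turn:

$$\|\hat x-f\|^2\ge\|f-\hat f_M\|^2-o_P(1)=\|f\|^2-\|\hat f_M\|^2-o_P(1)\ge t^*-q(s)-o_P(1).$$

Since $f=\alpha$ with high probability, the theorem follows. ■

## 6. OPTIMALITY THEOREMS

**Definition 6.1**

Fix $0<p<1$. The *complexity* $\operatorname{comp}_N(\varepsilon)$ is the least $M$ for which some algorithm with $M$ evaluations has $\|\hat x-\alpha\|\le\varepsilon$ with probability at least $p$. ■

Let $\lambda$ be the positive solution of

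$$\frac{e^\lambda-1}\lambda=\frac1\kappa .\tag{6.1}$$

**Theorem 6.1**

Consider the systems (2.1) under condition (2.4). For $0<\varepsilon<\sqrt{t^*}$ define $s(\varepsilon)$ by $q(s(\varepsilon))=t^*-\varepsilon^2$. Then for every $p$,

$$\lim_{N\to\infty}\frac{\operatorname{comp}_N(\varepsilon)}N=s(\varepsilon),\tag{6.2}$$

and the relaxation iteration attains this limit for every $\varepsilon$. Furthermore

$$s(\varepsilon)=\frac2\lambda\ln\frac1\varepsilon\;(1+o(1))\qquad\text{as }\varepsilon\to0.\tag{6.3}$$

*Proof*

The function $q$ is strictly increasing. With $sN$ evaluations, relaxation succeeds with high probability if $s>s(\varepsilon)$, by Theorem 4.1. Every algorithm fails with high probability if $s<s(\varepsilon)$, by Theorem 5.1. This proves (6.2).

Put $e(s)=t^*-q(s)$. For $s\ge1$, (2.6) gives

$$e(s)=\int_{s-1}^sk(u)e(u)\,du,\qquad\text{where }0\le k(u)\le\kappa\text{ and }k(u)\to\kappa.$$

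The function $e^{-\lambda s}$ solves the same equation with $k\equiv\kappa$. A strict bound $e(s)<Ce^{-\lambda s}$ on $[0,1]$ therefore has no first point of failure. In the same way, for any $\kappa'\in(0,\kappa)$ we have $e(s)>c'e^{-\lambda's}$ for large $s$, where $\lambda'$ corresponds to $\kappa'$ and $c'>0$. Letting $\kappa'\to\kappa$ gives $s^{-1}\ln e(s)\to-\lambda$, which is (6.3). ■

**Remark 6.1**

The numbers $\beta(m/N)$ do not depend on the particular system. Once they are tabulated, (2.7) takes three arithmetic operations per evaluation. If an evaluation costs as much as $c_F$ operations, then the information and combinatory complexity together lie between $c_F$ and $c_F+3$ times $(s(\varepsilon)+o(1))N$. ■

**Remark 6.2**

One Newton step uses $N^2+N$ evaluations, so it exceeds (6.2) by a factor of order $N$. This does not conflict with Traub and Woźniakowski [77]. Their theorem compares one-point iterations in fixed dimension. Theorem 6.1 fixes the accuracy, and it makes no claim about accuracies which decrease with $N$. ■

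We next determine the penalty for evaluating whole vectors.

**Definition 6.2**

A *vector algorithm with $k$ steps* makes $k$ groups of $N$ evaluations. The functionals of a group are chosen before any value in that group is seen. ■

A group may be $F(x)$, $F'(x)v$ or $F'(x)^Tv$. Thus the class includes the conjugate gradient, GMRES, Broyden, Anderson and Newton–Krylov methods. Let $r_0=0$ and $r_{k+1}=\omega^2\xi(r_k)$, as in (4.1) with $b=1$.

**Theorem 6.2**

Under the assumptions of Theorem 6.1, for fixed $k$ every sequence of vector algorithms with $k$ steps satisfies

$$\|\hat x-\alpha\|^2\ge t^*-r_k-o_P(1),$$

and the iteration (4.1) with $b=1$ attains this bound. As $N\to\infty$ and then $\varepsilon\to0$, the ratio of the complexity of vector algorithms to $\operatorname{comp}_N(\varepsilon)$ tends to

$$\frac{\lambda}{\ln(1/\kappa)}\in(1,2).\tag{6.4}$$

Here either the upper or the lower limit in $N$ may be taken. The ratio (6.4) tends to $2$ as $\kappa\to1$.

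*Proof*

Attainment is (4.4). Define $\bar r_k$ in the same way as $\bar q(k)$, but with the supremum over vector algorithms. Then $\bar r_0=0$. Both orthogonalization and the triangular map of Lemma 5.1 preserve the groups, so that lemma holds within this class.

All of $a_1,\dots,a_{kN}$ are determined by $\mathcal F_{(k-1)N}$. Conditioning on this field in the proof of (5.5) gives

$$\sigma_{2j}(Y_{kN})^2\le\xi(\bar r_{k-1})+o_P(1).$$

Since $Y_{kN}$ has $N$ rows and bounded norm, Lemma 5.2 yields $\bar r_k\le\omega^2\xi(\bar r_{k-1})$. Thus $\bar r_k\le r_k$, and the error bound follows as in Theorem 5.1.

As $(t^*-r_{k+1})/(t^*-r_k)\to\kappa$, accuracy $\varepsilon$ takes $(2+o(1))\ln(1/\varepsilon)/\ln(1/\kappa)$ steps. Comparison with (6.3) gives the ratio. Finally, $1/\kappa=\int_0^1e^{\lambda u}du$ lies strictly between $e^{\lambda/2}$ and $e^\lambda$, and its logarithm is $\lambda/2+O(\lambda^2)$ as $\lambda\to0$. ■

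**Example 6.1**

Let $\tau=0$ and $\xi(t)=c_0+c_2t^2$, which gives independent quadratic equations. Then $\kappa=1-\sqrt{1-4c_0c_2}$. For $c_0c_2=3/16$ we have $\kappa=1/2$ and $\lambda\approx1.256$. Gauss–Seidel iteration is optimal, with about $1.59\,N\ln(1/\varepsilon)$ evaluations for small $\varepsilon$. The best vector algorithm uses about $2.89\,N\ln(1/\varepsilon)$. ■

## 7. THE OPTIMAL ALGORITHM FOR A SPECIAL PROBLEM

Let $\xi(t)=1+\rho^2t$ with $\rho>0$. The problem is then the linear system $(I-\rho X)x=y$. Here $X$ is a Gaussian matrix of order $N$ with the covariances of Theorem 2.1, and $y$ is an independent Gaussian vector. Condition (2.4) is equivalent to $(1+\tau)\rho<1$.

Since $\xi'$ is constant, $\beta(s)=\omega-1$ for $s\ge1$. During the first sweep $\beta$ multiplies a zero component. So at every step (2.7) is

$$(x_m)_i=(x_{m-1})_i-\omega F_i(x_{m-1}),\qquad\omega=\frac2{1+\sqrt{1-4\tau\rho^2}} .\tag{7.1}$$

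This is successive overrelaxation, with the identity taken as the diagonal part of the matrix.

Now let $\tau=1$. The matrix $\rho X$ is symmetric and its spectral radius tends to $\mu=2\rho<1$. With high probability the system is positive definite, and its condition number tends to $K=(1+\mu)/(1-\mu)$. We find

$$\omega=\frac2{1+\sqrt{1-\mu^2}},\qquad\kappa=\omega-1=\left(\frac{\sqrt K-1}{\sqrt K+1}\right)^2 .$$

The first formula is the one by which Young [54] gives the best relaxation parameter for consistently ordered matrices. Our matrices are dense and have no such ordering. Since $\ln(1/\kappa)\sim4/\sqrt K$ for large $K$, Theorems 6.1 and 6.2 give

**Theorem 7.1**

For these symmetric Gaussian systems, at each fixed accuracy and as $N\to\infty$, successive overrelaxation with Young's parameter, started at zero, is optimal among all algorithms using adaptive linear information. Its number of evaluations per unknown, $s(\varepsilon)$, satisfies

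$$\lim_{\varepsilon\to0}\frac{s(\varepsilon)}{\ln(1/\varepsilon)}=\frac2\lambda=\frac{\sqrt K}4\,(1+o(1))\qquad\text{as }K\to\infty .$$

For every vector algorithm, and in particular for the conjugate gradient method, the corresponding constant is at least $2/\ln(1/\kappa)=\frac{\sqrt K}2(1+o(1))$. ■

## REFERENCES

Bayati and Montanari [11] — Bayati, M. and Montanari, A., "The Dynamics of Message Passing on Dense Graphs, with Applications to Compressed Sensing," IEEE Trans. Inform. Theory 57, 2011, 764–785.

Benning and Döring [26] — Benning, F. and Döring, L., "Gradient Span Algorithms Make Predictable Progress in High Dimension," J. Mach. Learn. Res. 27, 2026; arXiv:2410.09973.

Bolthausen [14] — Bolthausen, E., "An Iterative Construction of Solutions of the TAP Equations for the Sherrington–Kirkpatrick Model," Comm. Math. Phys. 325, 2014, 333–366.

Çakmak and Opper [22] — Çakmak, B. and Opper, M., "Analysis of Random Sequential Message Passing Algorithms for Approximate Inference," J. Stat. Mech., 2022.

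Celentano, Montanari and Wu [20] — Celentano, M., Montanari, A. and Wu, Y., "The Estimation Error of General First Order Methods," Conference on Learning Theory, 2020.

Dereziński, Epperly and Meyer [26] — Dereziński, M., Epperly, E. N. and Meyer, R. A., "The Matrix-Vector Complexity of $Ax=b$," arXiv:2602.04842, 2026.

El Alaoui, Montanari and Sellke [21] — El Alaoui, A., Montanari, A. and Sellke, M., "Optimization of Mean-Field Spin Glasses," Ann. Probab. 49, 2021.

Fyodorov [16] — Fyodorov, Y. V., "Topology Trivialization Transition in Random Non-Gradient Autonomous ODEs on a Sphere," J. Stat. Mech., 2016.

Huang and Sellke [23] — Huang, B. and Sellke, M., "Strong Topological Trivialization of Multi-Species Spherical Spin Glasses," arXiv:2308.09677, 2023.

Kacham and Woodruff [23] — Kacham, P. and Woodruff, D. P., "Lower Bounds on Adaptive Sensing for Matrix Recovery," arXiv:2311.17281, 2023.

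Montanari and Subag [23] — Montanari, A. and Subag, E., "Solving Systems of Random Equations via First and Second-Order Optimization Algorithms," arXiv:2306.13326, 2023.

Montanari and Subag [26] — Montanari, A. and Subag, E., "Tight Lipschitz Hardness for Solving Random Polynomial Equations," arXiv:2611.28390, 2026.

Nemirovsky [92] — Nemirovsky, A. S., "Information-Based Complexity of Linear Operator Equations," J. Complexity 8, 1992, 153–175.

Nguyen and O'Rourke [15] — Nguyen, H. H. and O'Rourke, S., "The Elliptic Law," Int. Math. Res. Not., 2015.

O'Rourke and Renfrew [14] — O'Rourke, S. and Renfrew, D., "Low Rank Perturbations of Large Elliptic Random Matrices," Electron. J. Probab. 19, 2014.

Pedregosa and Scieur [20] — Pedregosa, F. and Scieur, D., "Acceleration through Spectral Density Estimation," International Conference on Machine Learning, 2020.

Talagrand [96] — Talagrand, M., "Transportation Cost for Gaussian and Other Product Measures," Geom. Funct. Anal. 6, 1996, 587–600.

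Traub and Woźniakowski [77] — Traub, J. F. and Woźniakowski, H., "Convergence and Complexity of Interpolatory-Newton Iteration in a Banach Space," Dept. of Computer Science Report, Carnegie-Mellon University, 1977.

Traub and Woźniakowski [84] — Traub, J. F. and Woźniakowski, H., "On the Optimal Solution of Large Linear Systems," J. ACM 31, 1984, 545–559.

Young [54] — Young, D., "Iterative Methods for Solving Partial Difference Equations of Elliptic Type," Trans. Amer. Math. Soc. 76, 1954, 92–111.
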